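\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\Tm}{T_{\mathrm{mix}}}

\begin{document}

\title{On the optimal parallel burn-in from a warm start\\ of exact MCMC built from reversible kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging acceptance ratio estimators in parallel can shorten the burn-in of a Metropolis--Hastings algorithm without changing its invariant distribution. We determine how much methods of this kind can gain. We consider algorithms which keep one latent configuration between iterations, change it only through a bounded number of calls to a countable family of reversible kernels, and are exact in the sense that their validity rests on this reversibility alone. Time is counted in rounds of at most $N$ calls. For every model and every warm initial distribution, the shortest burn-in is described by a convex programme: minimise $\text{length}+\text{noise}^2/N$ over the currents which carry the initial distribution close to the target. Our upper and lower bounds agree up to an arbitrary slack in the accuracy, and a factor depending only on this slack and on the warmness. The lower bound comes from an identity satisfied by every exact algorithm, which is a converse to the construction of asymmetric acceptance ratios. The upper bound is attained by an algorithm with averaged asymmetric ratios. When the kernels are positive operators it follows, in the same sense, that a burn-in achieved by any exact algorithm with $W$ calls is achieved by another in $O(\sqrt W+W/N)$ rounds. The square root cannot be improved. The algorithms attaining these bounds are tuned to the model and to the initial distribution, and the cost of finding the tuning is not counted. On a finite space, one algorithm can serve all warm starts at the price of a logarithmic factor and a change of accuracy.
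\end{abstract}

{\small Keywords: Annealed importance sampling; Asymmetric acceptance ratio; Burn-in; Latent variable models; Lower bounds; Markov chain Monte Carlo; Parallel computing.}

\section{Introduction}

Let $\pi$ be a probability distribution on $\mathsf X=\Theta\times\mathsf Z$, where $\theta\in\Theta$ is a parameter or model index and $z$ is a latent variable in a measurable space $\mathsf Z$. We write
\[
\pi(\theta,\dd z)=f_\theta(z)\,\mu(\dd z).
\]
Many Markov chain Monte Carlo (MCMC) algorithms for such a target are assembled from the following parts. There is a countable set $\mathsf T\supseteq\Theta$. For each $t\in\mathsf T$ there is a $\mu$-integrable function $f_t>0$ which we can evaluate, and a Markov kernel $R_t$ which we can simulate and which is reversible with respect to $f_t\mu$. In other words the measure
\begin{equation}\label{eq:c}
c_t(\dd x,\dd y):=f_t(x)\mu(\dd x)R_t(x,\dd y)
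\end{equation}
on $\mathsf Z^2$ is symmetric. Indices outside $\Theta$ stand for annealing distributions or for additional kernels. When $\mathsf T$ has one element, we simply have an arbitrary reversible Markov chain.

Simulating from the $R_t$ is usually the expensive operation. With $N$ processors one can do it $N$ times at once, and we ask how much this can shorten the time needed to approach $\pi$ if $\pi$ is to remain exactly invariant. We will return to the following example.

\begin{example}[\textbf{Two models with many latent variables}]\label{ex:main}
Let $\mathsf Z=\{0,1\}^d$, let $\mu$ be the counting measure, and let $p_t$ be the law of $d$ independent Bernoulli$(t)$ variables. Take $\Theta=\{1/3,2/3\}$, $\mathsf T=\mathbb Q\cap[1/3,2/3]$ and $f_t=p_t/2$, with the ideal kernels $R_t(x,\cdot)=p_t$. The two models are equally likely, but their conditional distributions barely overlap. The burn-in of a chain started from $\nu=\pi(\cdot\mid\theta=1/3)$ is governed by the time it takes to change model.
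\end{example}

\subsection{Averaging acceptance ratios}

\citet{Neal04} moves from $\theta$ to $\theta'$ by annealing $z$, and uses the annealed importance sampling (AIS) weight as an estimator of the marginal acceptance ratio. One would like to average $N$ such estimators, but doing so naively destroys invariance. \citet{ADYC18,AYDC21} resolve this with Metropolis--Hastings with asymmetric acceptance ratio (MHAAR), which pairs two proposal mechanisms. The first grows $N$ paths from the current point and selects one. The second produces the same collection of paths starting from the selected end. They put forward the resulting reduction of burn-in as a principal benefit, and support it with experiments and a two-state calculation.

Related constructions include configurational bias Monte Carlo \citep{SF92}, multiple-try Metropolis \citep{LLW00} and linked importance sampling \citep{Neal05}.

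\subsection{Known limits to acceleration}

Bounds on the gain are available for particular designs. \citet{STL17} limit the benefit of averaging in pseudo-marginal algorithms. \citet{PZ24} show that generating $N$ proposals and selecting one multiplies the spectral gap by at most $N$, and by only a polylogarithmic factor for random walk proposals on well-conditioned log-concave targets. \citet{SBCD24} study the trade-off between particles and annealing steps in sequential Monte Carlo (SMC), under an idealised model of the weights. Prefetching \citep{Bro06} and Picard iterations \citep{GZ25} obtain speed-ups from the internal structure of a Metropolis kernel.

A different line of work fixes a model and optimises over a class of serial samplers. The fastest reversible chain on a graph solves a semidefinite programme \citep{BDX04}. The best lift of a chain is described by a multicommodity flow problem \citep{CLP99}, and \citet{AST21} explain the role of invariance in such limits. Our results are of this type, for adaptive parallel algorithms.

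\subsection{Contribution}

The work of \citet{ADYC18} raises two questions.
\begin{enumerate}
\item For a given model, what is the shortest burn-in that an exact algorithm with $N$ processors can have?
\item Is averaging with asymmetric ratios enough to achieve it?
\end{enumerate}
We answer both for the class defined in Section~\ref{sec:def}. Its members keep one latent configuration between iterations, make a bounded number of calls, and remain valid for all reversible kernels, including kernels with a hidden coordinate. The initial distribution is assumed warm, that is $\nu\le M\pi$.

Theorem~\ref{thm:main} states that the optimal number of rounds is
\[
\inf_J\big\{\Lambda(J)+S(J)^2/N\big\},
\]
up to a slack $\eta$ in total variation and a factor depending only on $M$ and $\eta$. Here $J$ ranges over the currents which carry $\nu$ close to $\pi$, and the length $\Lambda$ and noise $S$ are explicit seminorms. No mixing, smoothness or dimension assumption is made.

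In Section~\ref{sec:conv} we prove the lower bound. MHAAR is valid because its simulations could have been produced from the output instead of the input. We show that every exact algorithm satisfies an integrated form of this property, and use it to extract a current. In Section~\ref{sec:alg} we turn any current into an MHAAR update, which answers the second question positively.

In Section~\ref{sec:opt} we combine the two steps. If the $R_t$ are positive operators, exactness alone implies that parallelisation is possible: a burn-in achieved with $W$ serial calls, by whatever exact method, is achieved in $O(\sqrt W+W/N)$ rounds, again up to the slack $\eta$ (Theorem~\ref{thm:par}). In Example~\ref{ex:main} with $N\asymp\sqrt d$, the optimum is of order $\sqrt d$ rounds, while averaging independent AIS runs needs at least order $d/\log d$.

As with fastest chains and optimal lifts, the algorithm attaining the optimum is tuned using knowledge of the model. Its validity does not depend on that knowledge being correct, but its speed does. We do not claim that a good tuning can always be found cheaply. Section~\ref{sec:disc} discusses the scope of the results, and two proofs are given in the appendices.

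\section{Exact algorithms and currents}\label{sec:def}

\subsection{Exact algorithms}

An \emph{algorithm} receives $X=(\theta,z)$ and grows a tree whose nodes carry points of $\mathsf Z$, with $z$ at the root. A \emph{call} specifies $t\in\mathsf T$ and an existing node, with value $x$ say. It attaches a new node with value $y\sim R_t(x,\cdot)$ by an edge $e=(t,x,y)$. A \emph{round} consists of at most $N$ calls, which are specified together and answered independently. After at most $D$ rounds, where $D$ is deterministic, the algorithm chooses $\theta'$ and a node, with value $z'$ say, and returns $X'=(\theta',z')$.

All choices may depend measurably on everything seen so far and on private randomness. Only calls are counted. The path from the root to the returned node is the \emph{ancestral line}, and it has at most $D$ edges. We write $K$ for the transition kernel from $X$ to $X'$.

A \emph{variant} of the model consists of a measurable space $\mathsf H$, a non-zero measure $\tilde\mu$ on $\mathsf Z\times\mathsf H$ under which each $f_t(z)$ and $\sum_{\theta}f_\theta(z)$ are integrable, and kernels $\tilde R_t$ reversible with respect to $f_t\tilde\mu$. An algorithm is run on a variant by letting nodes carry pairs $(z,h)$ and showing it only $z$.

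\begin{defn}\label{def:exact}
An algorithm is \emph{exact} if, for every variant, it leaves invariant the distribution proportional to $f_\theta(z)\tilde\mu(\dd z,\dd h)$.
\end{defn}

This formalises a validity proof which uses only the reversibility of the kernels and the ratios $f_t(z)/f_{t'}(z)$, and which holds on any latent space. The Metropolis-within-Gibbs sampler, the updates of \citet{Neal04,Neal05} with reversible kernels, and the averaged AIS and SMC updates for latent variable models in \citet{ADYC18} are of this kind.

Compositions and finite mixtures of exact algorithms are exact, so a whole run of a sampler counts as one algorithm. This includes a run of a non-reversible lifted sampler whose direction variable is drawn at equilibrium.

\begin{rem}
It is enough to impose Definition~\ref{def:exact} for uniformly ergodic kernels. Mixing each $\tilde R_t$ with weight $\epsilon$ of its invariant distribution changes the law of the output by at most $ND\epsilon$, and one lets $\epsilon\to0$.
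\end{rem}

Write $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$. The \emph{optimal burn-in} $\Tm(\nu,\delta,N)$ is the smallest $D$ for which some exact algorithm, with at most $D$ rounds of at most $N$ calls, satisfies $\|\nu K-\pi\|\le\delta$ in the given model. Speed is required only in that model, and the algorithm may be designed with full knowledge of it.

\subsection{Currents}

For a function $g$ on $\mathsf Z^2$, let $\sd_{t,x}(g)$ be the standard deviation of $g(x,Y)$ when $Y\sim R_t(x,\cdot)$. A \emph{current} is a family $J=(J_t)_{t\in\mathsf T}$ of measurable functions with $J_t(x,y)=-J_t(y,x)$ and finite length. Its \emph{length} and \emph{noise} are
\[
\Lambda(J):=\frac12\sum_t\int|J_t|\,\dd c_t,\qquad
S(J):=\sum_t\int \sd_{t,x}(J_t)\,f_t(x)\mu(\dd x).
\]
We say that $J$ goes \emph{from $\nu$ to $\nu'$}, two probability distributions on $\mathsf X$, if for every bounded function $s$ of $z$
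\begin{equation}\label{eq:div}
\sum_t\int J_t(x,y)\,s(y)\,c_t(\dd x,\dd y)=\nu'(s)-\nu(s).
\end{equation}
The length is the average number of steps needed to move $\nu$ to $\nu'$ along $J$. The noise measures how strongly these steps must be biased away from the kernels.

Let $M$ be the smallest constant with $\nu\le M\pi$, and assume $M<\infty$. We define
\begin{equation}\label{eq:C}
\mathcal C(\nu,\delta,N):=\inf\Big\{\Lambda(J)+\frac{S(J)^2}{N}\ :\ J\text{ goes from }\nu\text{ to }\nu',\ \ \nu'\le M\pi,\ \ \|\nu'-\pi\|\le\delta\Big\}.
\end{equation}
This is a convex programme in $(J,\nu')$.

\section{A converse to the MHAAR construction}\label{sec:conv}

\subsection{Re-rooting the tree of calls}

For an edge $e=(t,x,y)$, let $\hat e=(t,y,x)$ if $e$ is on the ancestral line and $\hat e=e$ otherwise. The edges $\hat e$ all point away from the output. For a family of functions $k=(k_t)$ we write $k(e)=k_t(x,y)$.

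\begin{thm}\label{thm:reroot}
Let the $k_t$ be measurable functions on $\mathsf Z^2$, uniformly bounded above and away from zero, with $\int R_t(x,\dd y)k_t(x,y)=1$ for all $t,x$. For every exact algorithm started from $X\sim\pi$,
\[
\E_\pi\Big[\prod_e k(\hat e)\ \Big|\ X'\Big]=1 .
\]
\end{thm}

\begin{proof}
The kernels $R^k_t(x,\dd y):=R_t(x,\dd y)k_t(x,y)$ need not be reversible. We make them reversible by adding a hidden coordinate. Put
\[
\sigma_t(x,y):=\log\frac{k_t(x,y)}{k_t(y,x)},\qquad b:=\sup|\sigma|,\qquad \mathsf H:=[-2Db,\,1+2Db],
\]
and $\tilde\mu(\dd z,\dd h):=\mu(\dd z)\,\mathrm e^h\dd h$. From $(x,h)$, the kernel $\tilde R_t$ draws $y\sim R^k_t(x,\cdot)$ and sets $h'=h+\sigma_t(x,y)$. It moves to $(y,h')$ if $h'\in\mathsf H$, and stays at $(x,h)$ otherwise. Under $f_t\tilde\mu$ the moves have joint measure
\[
c_t(\dd x,\dd y)\,k_t(x,y)\,\mathrm e^h\,\mathbb I\{h,h'\in\mathsf H\}\,\dd h .
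\]
Since $k_t(x,y)\mathrm e^h=k_t(y,x)\mathrm e^{h'}$, this is invariant under $(x,y,h)\mapsto(y,x,h')$. We have therefore defined a variant.

We apply invariance in this variant to $\phi(\theta,z)\mathbb I\{h\in[0,1]\}$, with $\phi$ bounded. Only initial values $h\in[-Db,1+Db]$ can contribute. From these no call is refused, because the tree has depth at most $D$. The visible part of the run is then distributed as a run with the kernels $R_t^k$. The output has hidden coordinate $h+\Sigma$, where $\Sigma$ is the sum of $\sigma$ along the ancestral line. Writing $\E^k$ for runs with the kernels $R^k_t$, we obtain
\[
\pi(\phi)\int_0^1\mathrm e^h\dd h
=\E^k_\pi\Big[\phi(X')\int \mathrm e^h\,\mathbb I\{h+\Sigma\in[0,1]\}\,\dd h\Big],
\]
that is $\pi(\phi)=\E_\pi^k[\phi(X')\mathrm e^{-\Sigma}]$. The likelihood ratio of a run under $R^k$ against $R$ is $\prod_ek(e)$, and $\mathrm e^{-\Sigma}\prod_ek(e)=\prod_ek(\hat e)$. Hence $\pi(\phi)=\E_\pi[\phi(X')\prod_ek(\hat e)]$. This is the claim, since $X'\sim\pi$.
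\end{proof}

A tree actually grown from $X'$ would satisfy the same identity. In this sense every exact algorithm behaves as if it came with the second proposal mechanism of MHAAR, even when it is not reversible.

\begin{cor}\label{cor:speed}
Let the $g_t$ be uniformly bounded, with $\int R_t(x,\dd y)g_t(x,y)=0$ and $\sd_{t,x}(g_t)\le1$ for all $t,x$. Let $\omega(g)$ be the sum of $g_t(x,y)-g_t(y,x)$ over the edges of the ancestral line. For every exact algorithm making at most $W$ calls,
\[
\E_\pi[\omega(g)]=0,\qquad \E_\pi[\omega(g)^2]\le 4W .
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:reroot}, the polynomial $\epsilon\mapsto\E_\pi\prod_e(1+\epsilon g(\hat e))$ equals $1$ near zero. Its first two non-constant coefficients give
\[
\E_\pi\sum_eg(\hat e)=0,\qquad \E_\pi\Big(\sum_eg(\hat e)\Big)^2=\E_\pi\sum_eg(\hat e)^2 .
\]
The first identity holds for every bounded centred family. Applied to $g_t(x,y)^2-\sd_{t,x}(g_t)^2$, it gives $\E_\pi\sum_eg(\hat e)^2\le W$.

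The same conclusions hold with $e$ in place of $\hat e$, because $\prod_ek(e)$ is a likelihood ratio. Thus $\omega(g)=\sum_eg(e)-\sum_eg(\hat e)$ is a difference of two centred variables with second moments at most $W$.
\end{proof}

\begin{rem}
For a single Markov trajectory, Theorem~\ref{thm:reroot} is an integral fluctuation theorem \citep{Cro98,Sei05}. The splitting of $\omega$ is then the forward--backward decomposition of \citet{LZ88}, which \citet{NPSS06} used to prove diffusive bounds. Here both follow from exactness alone, for algorithms which may branch and select arbitrarily.
\end{rem}

\subsection{The current of an algorithm}

\begin{prop}\label{prop:extract}
Let $\nu\le M\pi$, and consider an exact algorithm with at most $D$ rounds and $W$ calls. There is a current $J$ from $\nu$ to $\nu K$ such that
\[
\Lambda(J)\le D,\qquad S(J)^2\le4(M-1)W .
\]
\end{prop}

\begin{proof}
Start the algorithm from $\nu$. Let $\gamma_t(A)$ be the expected number of edges $(t,x,y)$ on the ancestral line with $(x,y)\in A$.

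We first check that $\gamma_t\ll c_t$. The law of the root is absolutely continuous with respect to $\mu$. If this holds for the finitely many nodes created before a call, it holds for the node from which the call is made. On the event that the call has index $t$, the law of its edge is then absolutely continuous with respect to $c_t$, since $f_t>0$. The second marginal of $c_t$ is $f_t\mu$ and $\mathsf T$ is countable, so the induction continues.

Let $q_t$ be a finite version of $\dd\gamma_t/\dd c_t$, and put $J_t(x,y):=q_t(x,y)-q_t(y,x)$. Then $\Lambda(J)\le\sum_t\gamma_t(\mathsf Z^2)\le D$. For any bounded family $g$, the symmetry of $c_t$ gives
\[
\sum_t\int J_tg_t\,\dd c_t=\E_\nu[\omega(g)].
\]
For $g_t(x,y)=s(y)$ the sum $\omega(g)$ telescopes, which proves \eqref{eq:div} with $\nu'=\nu K$.

Let $u=\dd\nu/\dd\pi$, so that $\var_\pi(u)\le M-1$. For $g$ as in Corollary~\ref{cor:speed},
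\begin{equation}\label{eq:dual}
\sum_t\int J_tg_t\,\dd c_t=\E_\pi\big[(u(X)-1)\,\omega(g)\big]\le2\sqrt{(M-1)W}.
\end{equation}
Let $J^r_t$ be $J_t$ clipped to $[-r,r]$. Take for $g_t(x,\cdot)$ the function $J_t^r(x,\cdot)$, centred under $R_t(x,\cdot)$ and divided by $\max\{\sd_{t,x}(J^r_t),1/r\}$. Both $J_t^r$ and $J_t-J_t^r$ are non-decreasing functions of $J_t$, so their covariance is non-negative. The left side of \eqref{eq:dual} is therefore at least
\[
\sum_t\int\frac{\sd_{t,x}(J_t^r)^2}{\max\{\sd_{t,x}(J^r_t),1/r\}}\,f_t(x)\mu(\dd x).
\]
The fraction tends to $\sd_{t,x}(J_t)$ as $r\to\infty$, and Fatou's lemma concludes.
\end{proof}

\section{MHAAR along a current}\label{sec:alg}

\subsection{The update}

Let $\nu,\nu'\le M\pi$, and let $J$ be a current from $\nu$ to $\nu'$ with finite noise. Choose versions $\alpha^+=\dd\nu/\dd\pi$ and $\alpha^-=\dd\nu'/\dd\pi$ with values in $[0,M]$. Write $J_t^\pm$ for the positive and negative parts of $J_t$, so that $J^-_t(y,x)=J^+_t(x,y)$. For a parameter $\kappa\ge0$ define
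\[
m_t^\pm(x):=\int R_t(x,\dd y)J_t^\pm(x,y),\quad
w_t^\pm(x,y):=\frac{J_t^\pm(x,y)}{m_t^\pm(x)},\quad
n_t^\pm(x):=\max\big\{1,\lceil\kappa\,\sd_{t,x}(w_t^\pm)\rceil\big\},
\]
with $w^\pm_t(x,\cdot)=0$ if $m_t^\pm(x)=0$. Equation \eqref{eq:div} says that, for $\mu$-almost every $x$,
\begin{equation}\label{eq:v}
v(x):=\sum_\theta f_\theta(x)\alpha^-(\theta,x)+\sum_tf_t(x)m_t^+(x)
=\sum_\theta f_\theta(x)\alpha^+(\theta,x)+\sum_tf_t(x)m_t^-(x).
\end{equation}
Call $x$ \emph{regular} if \eqref{eq:v} holds, $0<v(x)<\infty$, and $\sd_{t,x}(J_t)<\infty$ for all $t$. Irregular points form a null set for $v\mu$. These functions are the tuning of the algorithm, and they stay fixed when it is run on a variant.

\begin{algo}[\textbf{MHAAR along a current}]\label{alg}
The input is $(\theta,x_0)$. The parameters are $\kappa$ and a budget $D$.
\begin{enumerate}
\item Choose the direction $a\in\{+,-\}$ with probability $\alpha^a(\theta,x_0)/(4M)$ each. With the remaining probability, return the input.
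\item For $i=1,2,\dots$, put $x=x_{i-1}$. Either stop with label $\theta'$, with probability $f_{\theta'}(x)\alpha^{-a}(\theta',x)/v(x)$, or choose $t_i=t$, with probability $f_t(x)m_t^a(x)/v(x)$. In the second case:
\begin{enumerate}
\item Draw $n_t^a(x)$ points from $R_t(x,\cdot)$. Let $A_i$ be the average of their weights $w_t^a(x,\cdot)$. Select $x_i$ among them with probability proportional to its weight.
\item Draw $n_t^{-a}(x_i)-1$ points from $R_t(x_i,\cdot)$. Let $B_i$ be the average of $w_t^{-a}(x_i,\cdot)$ over these points and $x_{i-1}$.
\end{enumerate}
\item Having stopped at $x_\ell$, return $(\theta',x_\ell)$ with probability $\min\{1,\prod_{i=1}^\ell A_i/B_i\}$. Otherwise return the input.
\end{enumerate}
Steps (a) and (b) are charged $\lceil n_t^a(x)/N\rceil$ and $\lceil n_t^{-a}(x_i)/N\rceil$ rounds. The input is returned at once if some $x_i$ with $i\ge0$ is irregular, if an average is zero, or if the next step would take the total charge above $D$.
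\end{algo}

Step (a) is the first mechanism of MHAAR and contributes an average. Step (b) is the second and contributes the reciprocal of an average. Chaining such selections is the idea of \citet{SF92} and \citet{Neal05}. What we add is the tuning by a current, under which every other factor in the acceptance ratio cancels, and the bound below.

\subsection{Validity and performance}

We write $\mathcal E_K(\phi)=\frac12\E_\pi[(\phi(X')-\phi(X))^2]$ for the Dirichlet form.

\begin{thm}\label{thm:alg}
Let $\eta\in(0,1)$, $\kappa=8S(J)/\eta^2$ and $D=32\eta^{-3}\{\Lambda(J)+S(J)^2/N\}$. Then:
\begin{enumerate}
\item Algorithm~\ref{alg} is exact and uses at most $D$ rounds. Its kernel $K$ is $\pi$-reversible and positive.
\item For every measurable $\phi:\mathsf X\to[0,1]$,
\[
|\nu(\phi)-\nu'(\phi)|\le\eta+2\sqrt{M\,\mathcal E_K(\phi)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Validity.} Consider paths $(\theta,x_0,t_1,x_1,\dots,t_\ell,x_\ell,\theta')$ whose points are regular and which satisfy $m^+_{t_i}(x_{i-1})\,m^-_{t_i}(x_i)>0$ for all $i$. On these define the measure
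\begin{multline*}
\Gamma:=\frac{f_\theta(x_0)\alpha^+(\theta,x_0)\ f_{\theta'}(x_\ell)\alpha^-(\theta',x_\ell)\ \prod_{i=1}^\ell J^+_{t_i}(x_{i-1},x_i)}{\prod_{i=0}^\ell v(x_i)}\\
\times\mu(\dd x_0)\prod_{i=1}^\ell f_{t_i}(x_{i-1})R_{t_i}(x_{i-1},\dd x_i).
\end{multline*}
By repeated use of the symmetry of \eqref{eq:c}, the second line equals
\[
\mu(\dd x_\ell)\prod_{i=1}^\ell f_{t_i}(x_i)R_{t_i}(x_i,\dd x_{i-1}).
\]
Reading the path backwards therefore amounts to exchanging the signs $+$ and $-$.

A \emph{record} is a path together with two ordered lists for each $i$. Let $G$ be the measure on records obtained from $\Gamma$ by drawing $n^+_{t_i}(x_{i-1})-1$ independent points from $R_{t_i}(x_{i-1},\cdot)$, and $n^-_{t_i}(x_i)-1$ from $R_{t_i}(x_i,\cdot)$. Define $A_i$ and $B_i$ from a record as in a run with direction $+$, the first list being the unselected points. Put $A=\prod_iA_i$ and $B=\prod_iB_i$.

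Consider step (a) with direction $+$ and $n$ draws. Summing over the $n$ possible positions of the selected point $y$, the joint law of $y$ and the unselected list is
\[
\frac{w_t^+(x,y)}{A_i}\,R_t(x,\dd y)\prod_{j=1}^{n-1}R_t(x,\dd y_j).
\]
Hence, from $X\sim\pi$, the runs with direction $+$ which reach step 3 produce records with measure $G/(4MA)$, restricted to the event $\mathsf G$ that the total charge is at most $D$. Runs with direction $-$, read backwards, give $G/(4MB)$ on the same event. They are accepted with probabilities $\min\{1,A/B\}$ and $\min\{1,B/A\}$ respectively. In both directions the accepted records thus have measure
\begin{equation}\label{eq:acc}
\frac1{4M}\,\mathbb I_{\mathsf G}\min\{1/A,1/B\}\,G ,
\end{equation}
which is detailed balance.

This argument used the tuning only through pointwise identities, and the model only through the symmetry of \eqref{eq:c}. It therefore applies with $(\tilde\mu,\tilde R_t)$ in place of $(\mu,R_t)$, and the algorithm is exact. A move is attempted with probability at most $1/2$, so $K$ is positive.

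\emph{The measure $G$ is a probability.} We return to the given model. Start from $(\theta,x_0)\sim\nu$. At a regular point $x$, stop as in step 2 with $a=+$, or move with index $t$ according to $f_t(x)J_t^+(x,y)R_t(x,\dd y)/v(x)$. Let $Q$ be the sub-Markov kernel of these moves, set to zero at irregular points. Symmetry of $c_t$ gives $(v\mu)Q=\sum_tf_tm_t^-\mu$. By \eqref{eq:v}, $v\mu=\bar\nu+(v\mu)Q$, where $\bar\nu$ is the $z$-marginal of $\nu$. Hence
\[
\sum_{i\ge0}\bar\nu Q^i\le v\mu .
\]
The right side has total mass $1+\Lambda(J)$, so almost surely the walk meets only regular points and stops. The set where $J_t^+(x,y)>0$ and $m_t^-(y)=0$ is $c_t$-null. The law of the walk is therefore $\Gamma$.

By the symmetry between the signs, its endpoints $(\theta,x_0)$ and $(\theta',x_\ell)$ have laws $\nu$ and $\nu'$. Moreover, the expected number of steps with index $t$ taken from $\dd x$ is at most $f_t(x)m_t^+(x)\mu(\dd x)$.

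\emph{The averages.} Taking positive or negative parts does not increase a standard deviation. Therefore
\begin{equation}\label{eq:sums}
\sum_t\int f_tm_t^\pm\,\dd\mu=\Lambda(J),\qquad
\sum_t\int f_t(x)m_t^\pm(x)\,\sd_{t,x}(w_t^\pm)\,\mu(\dd x)\le S(J).
\end{equation}
Under $G$, given that step $i$ is taken from $x$ with index $t$, the point $x_i$ has law $w^+_t(x,y)R_t(x,\dd y)$. The conditional mean of $A_i-1$ is then $\sd_{t,x}(w_t^+)^2/n_t^+(x)$. Using $\log A_i\le A_i-1$ and \eqref{eq:sums}, we get
\[
\E_G[\log A]\le S(J)/\kappa=\eta^2/8 .
\]
If $S(J)=0$ the conditional means vanish, and the bound $\eta^2/8$ still holds.

The measure $G/A$ describes the completed runs with direction $+$ when they start from $\nu$ and there is no budget. It is thus a sub-probability, and we assign its missing mass to an extra point. The relative entropy of $G$ with respect to it is $\E_G[\log A]$. Pinsker's inequality gives $\E_G[(1-1/A)^+]\le\eta/4$. By symmetry the same holds for $B$.

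\emph{The budget.} We have $\lceil n_t^\pm(x)/N\rceil\le1+\kappa\,\sd_{t,x}(w_t^\pm)/N$. By \eqref{eq:sums}, the expected charge under $G$ is at most $2\Lambda(J)+2\kappa S(J)/N\le\eta D/2$. Hence $G(\mathsf G^{\mathrm c})\le\eta/2$.

\emph{Conclusion.} The measure $G_0:=\mathbb I_{\mathsf G}\min\{1,1/A,1/B\}\,G$ satisfies $G_0\le G$ and has mass at least $1-\eta$. Let $\Delta=\phi(\theta,x_0)-\phi(\theta',x_\ell)$. Counting both directions in \eqref{eq:acc} gives $\int\Delta^2\dd G_0\le4M\mathcal E_K(\phi)$. Finally,
\[
|\nu(\phi)-\nu'(\phi)|\le\int|\Delta|\,\dd G\le\eta+\Big(\int\Delta^2\,\dd G_0\Big)^{1/2}. \qedhere
\]
\end{proof}

\section{The optimal burn-in}\label{sec:opt}

\subsection{A variational formula}

\begin{thm}\label{thm:main}
Let $\nu\le M\pi$, $\delta\ge0$, $\eta\in(0,1)$ and $N\ge1$. In every model,
\[
\Tm(\nu,\delta,N)\ \ge\ \frac{\mathcal C(\nu,\delta,N)}{4M},
\qquad
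\Tm(\nu,\delta+\eta,N)\ \le\ \frac{768\,M}{\eta^5}\,\mathcal C(\nu,\delta,N).
\]
The second bound is attained by iterating Algorithm~\ref{alg}.
\end{thm}

\begin{proof}
We may take the smallest admissible $M$. Consider an exact algorithm with $D$ rounds and $\|\nu K-\pi\|\le\delta$. Invariance gives $\nu K\le M\pi$. The current of Proposition~\ref{prop:extract}, with $W=ND$, is then feasible in \eqref{eq:C} and has cost at most $D+4(M-1)D$. This proves the first bound.

For the second, take a feasible pair $(J,\nu')$ of finite cost $C$, and apply Theorem~\ref{thm:alg} with $\eta/2$. One iteration takes at most $256\eta^{-3}C$ rounds. For a measurable set $E$ put $\phi=K^r\mathbb I_E$. Since $K$ is reversible and positive, the spectral theorem gives
\begin{equation}\label{eq:smooth}
\mathcal E_K(\phi)\le\var_\pi(\mathbb I_E)\sup_{0\le\lambda\le1}\lambda^{2r}(1-\lambda)\le\frac1{4(2r+1)} .
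\end{equation}
Therefore
\[
|\nu K^r(E)-\pi(E)|\le|\nu(\phi)-\nu'(\phi)|+\delta\le\eta/2+\sqrt{M/(2r)}+\delta .
\]
Take $r=\lceil2M/\eta^2\rceil\le3M/\eta^2$, and then the infimum over $(J,\nu')$.
\end{proof}

\subsection{Linear speed-up for positive kernels}

Recall that $R_t$ is \emph{positive} if $\int\psi(x)\psi(y)c_t(\dd x,\dd y)\ge0$ for all bounded $\psi$. Independent draws, random-scan Gibbs updates, lazy kernels and squares of reversible kernels are positive.

\begin{lem}\label{lem:pos}
If all the $R_t$ are positive, then $\Lambda(J)\le S(J)$ for every current.
\end{lem}

\begin{proof}
Fix $t$, let $S_t$ be the corresponding term of $S(J)$, and put $\bar J(x)=\int R_t(x,\dd y)J_t(x,y)$. In $L^1(c_t)$, the function $J_t(x,y)-\bar J(x)$ has norm at most $S_t$. By antisymmetry, so does $J_t(x,y)+\bar J(y)$. Hence $\bar J(x)+\bar J(y)$ has norm at most $2S_t$.

With $\psi_r(p)=\mathrm{sign}(p)\,\mathbb I\{|p|>r\}$, we have for real $p,q$
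\[
|p+q|-|p-q|=2\int_0^\infty\psi_r(p)\psi_r(q)\,\dd r .
\]
By positivity, $\bar J(x)-\bar J(y)$ also has norm at most $2S_t$. The decomposition
\[
2J_t=\{J_t-\bar J(x)\}+\{J_t+\bar J(y)\}+\{\bar J(x)-\bar J(y)\}
\]
now gives $\int|J_t|\,\dd c_t\le2S_t$. Sum over $t$.
\end{proof}

\begin{thm}\label{thm:par}
Suppose that the $R_t$ are positive and that $\nu\le M\pi$. If some exact algorithm brings $\nu$ within $\delta$ of $\pi$ with at most $W$ calls, then for all $N\ge1$ and $\eta\in(0,1)$
\[
\Tm(\nu,\delta+\eta,N)\le\frac{768\,M}{\eta^5}\Big(2\sqrt{MW}+\frac{4MW}{N}\Big).
\]
\end{thm}

\begin{proof}
Proposition~\ref{prop:extract} and Lemma~\ref{lem:pos} give a feasible current with $\Lambda(J)\le S(J)\le2\sqrt{MW}$. Apply Theorem~\ref{thm:main}.
\end{proof}

Trivially $\Tm(\nu,\delta,N)\ge\Tm(\nu,\delta,1)/N$. Thus, for positive kernels and up to the slack $\eta$, the speed-up over the \emph{best} serial exact algorithm is linear in $N$ at least until $N$ reaches the square root of the serial time.

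\begin{example}[\textbf{Currents from the Poisson equation}]\label{ex:poisson}
Let $P(x,\cdot)=\sum_\theta\pi(\theta\mid x)R_\theta(x,\cdot)$ be the usual Gibbs-type sampler on $\mathsf Z$, with right spectral gap $1/\tau>0$. Let $\bar u$ be the density of the $z$-marginal of $\nu$ with respect to that of $\pi$, and solve $h-Ph=\bar u-1$. Put $J_t(x,y)=h(x)-h(y)$ for $t\in\Theta$ and $J_t=0$ otherwise. This current goes from $\nu$ to $\pi$.

By the Cauchy--Schwarz inequality, $S(J)$ and $2\Lambda(J)$ are at most $\sqrt{2\mathcal E_P(h)}$, and $\mathcal E_P(h)\le M\tau$. Without any positivity assumption,
\[
\mathcal C(\nu,0,N)\le\sqrt{M\tau}+2M\tau/N .
\]
The function $h$ is the one which gives the ideal control variate for $\bar u$ \citep{DK12}. Here it shortens the burn-in.
\end{example}

\begin{example}[\textbf{Sharpness of Theorem~\ref{thm:par}}]
Let $\pi$ be uniform on $\{1,\dots,L\}$, with $L$ a multiple of $8$, and let $\nu$ be uniform on the left half. Take $\delta=1/4$. A feasible $\nu'$ satisfies $\nu'\le2\pi$ and gives mass at least $1/4$ to the right half, so its mean exceeds that of $\nu$ by at least $L/32$. For nearest-neighbour kernels, \eqref{eq:div} with $s(x)=x$ gives $\Lambda(J)\ge L/32$.

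For the lazy random walk, Lemma~\ref{lem:pos} and Example~\ref{ex:poisson} now show that
\[
\Tm(\nu,1/4,N)\asymp L+L^2/N .
\]
The square root in Theorem~\ref{thm:par} therefore cannot be improved.

Take instead two deterministic kernels, which swap the ends of the odd and of the even edges respectively. Every current has zero noise, and the optimal burn-in is of order $L$ for every $N$. Hence positivity cannot be dropped.
\end{example}

\subsection{The running example}

In Example~\ref{ex:main} the formula can be evaluated up to universal constants. The proof is in Appendix~\ref{app:ex}.

\begin{prop}\label{prop:ex}
In Example~\ref{ex:main}, let $d\ge576$ and suppose that $\ell_N:=\log(\mathrm e+N/\sqrt d)\le d$. Then
\[
\Tm(\nu,1/4,N)\asymp\frac dN+\sqrt{\frac d{\ell_N}} .
\]
Consider also the update which proposes the other model and averages $N$ independent AIS runs \citep[Algorithm 4]{ADYC18}. With these kernels and any fixed schedule in $\mathsf T$, it needs at least $d/\{18\log(8d\sqrt N)\}$ rounds to reach the same accuracy.
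\end{prop}

Averaging whole trajectories thus gains at most a logarithmic factor here. Averaging at each step, as Algorithm~\ref{alg} does, gains a factor of order $N$ for $N\le\sqrt d$.

\subsection{One algorithm for all warm starts}

So far the algorithm could depend on $\nu$. On a finite space this dependence can be removed. The proof is in Appendix~\ref{app:unif}.

\begin{thm}\label{thm:unif}
For $M\ge1$ and $\eta\in(0,1)$ there are $\epsilon>0$ and $C_0<\infty$, depending only on $M$ and $\eta$, with the following property. In every model with $2\le|\mathsf X|<\infty$, and for every $N$, a single exact algorithm brings all $\nu\le M\pi$ within $\eta$ of $\pi$ in at most
\[
C_0\,\log|\mathsf X|\ \sup_{\nu\le2\pi}\mathcal C(\nu,\epsilon,N)
\]
rounds, provided that this supremum is finite.
\end{thm}

\begin{rem}
A factor of order at least $\sqrt{\log|\mathsf X|}$ is necessary. Let $\pi$ be uniform on $\{0,1\}^d$, and let the only kernel resample a random coordinate. By Example~\ref{ex:poisson} the supremum is $O(\sqrt d)$ when $N\ge\sqrt d$. An algorithm with $D$ rounds changes at most $D$ coordinates. Some coordinate $i$ therefore changes with probability at most $2D/d$ under $\pi(\cdot\mid z_i=0)$, and accuracy $1/4$ from all such starts requires $D\ge d/8$.
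\end{rem}

\section{Discussion}\label{sec:disc}

The two terms of \eqref{eq:C} have different origins. The length is a constraint on any procedure which moves through the kernels. The squared noise is the work needed to keep $\pi$ invariant, and it can be shared among the processors. For positive kernels this work is at least the square of the length, which is why exact algorithms can be parallelised. Within our class, no construction improves on averaged asymmetric ratios by more than the factor and the slack in Theorem~\ref{thm:main}.

\subsection{Scope of the lower bound}

The lower bound applies to every algorithm in the class, even one designed with full knowledge of the model. It does not apply to methods which keep several latent configurations between iterations, such as parallel tempering, or which have no deterministic bound on their running time. Nor does it apply to methods whose validity uses more than reversibility. The exchange algorithm, the sums over all conditional SMC paths in \citet{ADYC18}, and Picard schemes are of this last kind. The parameter set is countable, and the constants deteriorate as the start becomes cold.

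\subsection{Tuning}

The upper bounds assume that a good current is available, and they ignore communication costs. Since Algorithm~\ref{alg} is exact for every variant, its tuning can be computed from a surrogate model with the same $f_t$ without introducing bias. We have not studied how much speed is lost by doing so, nor the cost of learning a current from pilot runs.

\appendix

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

Here $M=2$. By Theorem~\ref{thm:main}, it suffices to bound $\mathcal C(\nu,0,N)$ from above and $\mathcal C(\nu,1/4,N)$ from below.

\subsection{Upper bound}

Let $k=\lceil\sqrt{d/\ell_N}\rceil\le2\sqrt{d/\ell_N}$, and let $t_i=(1+i/k)/3$ for $0\le i\le k$. For $i\ge1$ put $l_i=p_{t_{i-1}}/p_{t_i}$ and $J_{t_i}(x,y)=l_i(x)-l_i(y)$. Set the other components to zero. The left side of \eqref{eq:div} equals
\[
\frac12\sum_{i=1}^k\{p_{t_i}(s)-p_{t_{i-1}}(s)\}=\pi(s)-\nu(s),
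\]
so $J$ goes from $\nu$ to $\pi$. Since $t(1-t)\ge2/9$ on $\mathsf T$,
\[
p_{t_i}(l_i^2)=\Big(1+\frac{(t_i-t_{i-1})^2}{t_i(1-t_i)}\Big)^d\le \mathrm e^{d/(2k^2)}\le \mathrm e+N/\sqrt d .
\]
Thus $\Lambda(J)\le k$ and $S(J)^2\le k^2(\mathrm e+N/\sqrt d)$. As $k\le2\sqrt d$, the cost is at most $3k+4\mathrm e\,d/N$.

\subsection{Lower bound}

Let $(J,\nu')$ be feasible for $\delta=1/4$, with cost $C$, and put $s(z)=d^{-1/2}\sum_iz_i$. We have $\nu'(\theta=2/3)\ge1/4$ and
\[
\nu'(|s-\sqrt d\,\theta|)\le2\pi(|s-\sqrt d\,\theta|)\le1 .
\]
Hence $\nu'(s)-\nu(s)\ge\sqrt d/12-1\ge L$, where $L:=\sqrt d/24$.

For $b\ge0$, write $s-\sqrt d\,t$ as its clipping to $[-b,b]$ plus a remainder $\rho_t$. Hoeffding's inequality gives
\[
p_t(\rho_t^2)\le\int_0^\infty4r\,\mathrm e^{-2(b+r)^2}\dd r\le\mathrm e^{-2b^2}.
\]
By antisymmetry, $\int J_t\,\dd c_t=0$ for each $t$. In the $t$-th term of \eqref{eq:div} we may therefore subtract $\sqrt d\,t$ from $s$ and centre $\rho_t$ under $p_t$. The clipped parts contribute at most $2b\Lambda(J)$. The centred remainders contribute covariances under $R_t(x,\cdot)=p_t$, whose total is at most $\mathrm e^{-b^2}S(J)$. Thus
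\[
L\le2b\,C+\mathrm e^{-b^2}\sqrt{NC}\qquad\text{for all }b\ge0 .
\]
Taking $b=0$ gives $C\ge L^2/N$. Next take $b^2=\frac12\log(\mathrm e+4N/L)\asymp\ell_N$. If $C\le L$, the last term is at most $L/2$, so $C\ge L/(4b)$. If $C>L$, the same bound holds because $4b\ge1$. Together these give the claimed order.

\subsection{Averaged AIS}

Let $t_0,\dots,t_k$ be a schedule from one model to the other. An iteration takes at least $k$ rounds. Each estimator is $\mathring r=\prod_{i<k}p_{t_{i+1}}(u_i)/p_{t_i}(u_i)$, with independent $u_i\sim p_{t_i}$.

Put $\varphi_i=\arcsin\sqrt{t_i}$, so that $|\varphi_k-\varphi_0|\ge1/3$. Using $\cos\varphi\le\mathrm e^{-\varphi^2/2}$ for $|\varphi|\le1$, and then the Cauchy--Schwarz inequality,
\[
\E\sqrt{\mathring r}=\prod_{i<k}\cos^d(\varphi_{i+1}-\varphi_i)\le\mathrm e^{-d/(18k)} .
\]
Moreover $\min\{1,N^{-1}\sum_j\mathring r_j\}\le N^{-1/2}\sum_j\sqrt{\mathring r_j}$. The first mechanism is therefore accepted with probability at most $\sqrt N\mathrm e^{-d/(18k)}$. By detailed balance, the second has the same acceptance probability at equilibrium.

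The law of the chain remains bounded by $2\pi$. Accuracy $1/4$ after $r$ iterations thus requires $2r\sqrt N\mathrm e^{-d/(18k)}\ge1/4$. Either $r\ge d$, or $k\ge d/\{18\log(8d\sqrt N)\}$. In both cases the claim follows. \qed

\section{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

We reduce many test functions to one by a Gaussian projection, an idea taken from the cut-matching game of \citet{KRV09}. Put
\[
\beta=\eta^2/M,\qquad \epsilon=\beta^2/76800,\qquad \lambda=2\log(20|\mathsf X|^2).
\]
Fix $C>\sup_{\nu\le2\pi}\mathcal C(\nu,\epsilon,N)$. Let $\mathcal K$ be the convex set of reversible positive kernels of exact algorithms with at most $32\epsilon^{-3}C$ rounds.

\emph{One function.} For $\phi:\mathsf X\to[0,1]$, the distribution $\nu=(1+\phi-\pi(\phi))\pi$ is bounded by $2\pi$ and satisfies $\nu(\phi)-\pi(\phi)=\var_\pi(\phi)$. By Theorem~\ref{thm:alg} there is $K_\phi\in\mathcal K$ with
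\begin{equation}\label{eq:one}
\var_\pi(\phi)\le2\epsilon+\sqrt{8\,\mathcal E_{K_\phi}(\phi)} .
\end{equation}

\emph{Mixtures of functions.} Let $\Phi$ be the compact set of functions with $|\phi|\le1$, $\pi(\phi)=0$ and $\pi(\phi^2)\ge\beta$. Take finitely many $\phi_i\in\Phi$ and weights $q_i\ge0$ summing to one. Put $\psi=\sum_i\sqrt{q_i}\,\xi_i\phi_i$, where the $\xi_i$ are independent standard normal variables. Consider three events.
\begin{enumerate}
\item $\pi(\psi^2)\ge\beta/2$. The variable $\pi(\psi^2)$ has mean at least $\beta$, and second moment at most three times its squared mean. By the Paley--Zygmund inequality this event has probability at least $1/12$.
\item $\pi(\psi^4)\le100$. By Markov's inequality this fails with probability at most $0.03$.
\item $(\psi(X)-\psi(X'))^2\le\lambda\sum_iq_i(\phi_i(X)-\phi_i(X'))^2$ for all $X,X'\in\mathsf X$. By a union bound this fails with probability at most $0.05$.
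\end{enumerate}
Since $0.08<1/12$, we can fix a realisation satisfying all three.

Let $\psi_b$ be $\psi$ clipped to $[-b,b]$, where $b^2=800/\beta$. Then $\pi((\psi-\psi_b)^2)\le100/b^2=\beta/8$. As $\pi(\psi)=0$, it follows that $\var_\pi(\psi_b)\ge\beta/8$. The function $\phi=1/2+\psi_b/(2b)$ takes values in $[0,1]$ and has variance at least $3\epsilon$. By \eqref{eq:one} and the third event,
\[
\frac{\epsilon^2}8\le\mathcal E_{K_\phi}(\phi)\le\mathcal E_{K_\phi}(\psi)\le\lambda\sum_iq_i\,\mathcal E_{K_\phi}(\phi_i).
\]

\emph{Minimax.} The form $\mathcal E_K(\phi)$ is bilinear in $K$ and in the matrix $\big((\phi(X)-\phi(X'))^2\big)_{X,X'}$. The convex hull of these matrices over $\phi\in\Phi$ is compact. The minimax theorem gives $K\in\mathcal K$ such that $\mathcal E_K(\phi)\ge\epsilon^2/(16\lambda)$ for all $\phi\in\Phi$. If $\Phi$ is empty, take the identity kernel.

Let $r=\lceil2\lambda/\epsilon^2\rceil$. For any set $E$, \eqref{eq:smooth} shows that $K^r\mathbb I_E-\pi(E)$ has Dirichlet form strictly below $\epsilon^2/(16\lambda)$. It is therefore not in $\Phi$, so its variance is below $\beta$. For every $\nu\le M\pi$, the Cauchy--Schwarz inequality gives
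\[
|\nu K^r(E)-\pi(E)|\le\sqrt{M\beta}=\eta .
\]
The kernel $K^r$ uses at most $32\epsilon^{-3}rC$ rounds, and $r=O(\epsilon^{-2}\log|\mathsf X|)$. Numbers of rounds are integers, so we may let $C$ decrease to the supremum. \qed

\end{document}
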